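\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cO{\mathcal{O}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\hn{\widehat\nabla}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for\\ Multi-block Min-max Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Zhong and Yang (2022) proved that two single-loop algorithms with block sampling find an $\epsilon$-stationary point of a multi-block min-max bilevel problem in $\cO(1/\epsilon^4)$ iterations, with a speed-up in both batch sizes. We give one short, self-contained proof for both algorithms, under the same assumptions and with the same dependence on the accuracy, the number of blocks and the batch sizes. All variables other than the primal one, the momentum included, take projected stochastic steps along a single operator, and a rescaling makes this operator strongly monotone. The gradient of the objective is a coordinate of the solution of the associated variational inequality. One expansion of a square then replaces the separate tracking lemmas, the bias estimates and the momentum recursion.
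\end{abstract}

\section{Introduction}

The subject of this paper is the multi-block min-max bilevel problem
\begin{equation}\label{eq:problem}
\begin{aligned}
&\min_{x\in\R^{d_x}} F(x):=\frac1m\sum_{i=1}^m\max_{\alpha_i\in\cA} f_i(x,\alpha_i,y_i(x)) &&\text{(upper)}\\
&\ \text{s.t. } y_i(x)=\argmin_{y_i\in\R^{d_y}} g_i(x,y_i),\quad i=1,\dots,m. &&\text{(lower)}
\end{aligned}
\end{equation}
The set $\cA$ is closed and convex, $f_i$ is strongly concave in $\alpha_i$, and $g_i$ is strongly convex in $y_i$. No convexity in $x$ is assumed, and derivatives are observed with noise. Motivated by multi-task deep AUC maximization, Hu, Zhong and Yang~\cite{HZY} gave two algorithms for~\eqref{eq:problem} that visit $b$ of the $m$ blocks per iteration, with data batches of size $B$. Their main result \cite[Theorems 2.7 and 2.8]{HZY} is that both reach an $\epsilon$-stationary point after
\begin{equation}\label{eq:rate}
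T=\cO\left(\max\left\{\frac{m}{bB\epsilon^4},\ \frac{1}{\min\{b,B\}\epsilon^4}\right\}\right)
\end{equation}
iterations.

The difficulty is that four sequences chase moving targets at once: the lower-level variables, the dual variables, a Hessian or linear-system estimate, and the momentum. The error of each feeds into the later ones. The proof in~\cite{HZY} rests on four tracking lemmas, two of them taken from~\cite{Qiu}, on Lipschitz bounds for the individual solution maps, and on a smoothness lemma for $F$. For each algorithm it then estimates the bias of the gradient estimator, derives a recursion for the momentum, and substitutes these bounds into one another. We show that the four sequences can be analyzed as one.

\subsection{Related work}

\noindent{\bf Moving averages in nested optimization.}
A step along a moving average $z$ decreases the objective by a multiple of $\|z\|^2$, up to the error in $z$, and this decrease can pay for the motion of the targets. The mechanism appears in \cite{GRW,Guo} and drives the proof in~\cite{HZY}. We use it too. Chen, Xiao and Balasubramanian~\cite{CXB} apply it to bilevel and min-max bilevel problems without block sampling, with separate estimates for the gradient bias and for the auxiliary sequences.

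\smallskip
\noindent{\bf Multi-sequence stochastic approximation.}
The closest general analyses are those of Shen and Chen~\cite{SC} and Huang, Wu, Ma and Ling~\cite{HWML}. Both treat a triangular family of operators, each strongly monotone in its own variable, which is the structure we start from. The first assumes smooth solution maps. The second removes this assumption by comparing each sequence with an auxiliary one whose target is frozen at a later time. Both keep one error bound per sequence, and the recursions they study include neither block sampling nor the constraint $\alpha_i\in\cA$. Optimization with one auxiliary operator that is \emph{assumed} strongly monotone is studied in \cite{ZDR,ZD}. Khodadadian~\cite{Kho} stacks two linear recursions with deterministic coefficients under a contraction assumption. Regarding momentum as an auxiliary sequence is also known; see for example \cite{HLZ,HWML}.

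\smallskip
\noindent{\bf Monotone operators and weighted norms.}
Our tools are classical. A cascade of contracting systems contracts in a diagonally rescaled metric~\cite{LS}. The solution of a strongly monotone variational inequality is Lipschitz in a parameter~\cite{Daf}. Random block updates are naturally measured in a norm weighted by the inverse update probabilities~\cite{CP}.

\subsection{Our Contributions}

We contribute a proof; the algorithms and the rate~\eqref{eq:rate} are those of~\cite{HZY}. In Section~\ref{sec:alg} we write both algorithms in terms of one operator $G$. In Section~\ref{sec:conv} we dispose of the coupling between the sequences before any iteration is considered, by a deterministic inequality which says that $G$ is strongly monotone. Since the momentum is one of the variables of $G$, this inequality also accounts for the bias of the gradient estimator, and it yields the smoothness of $F$ together with the Lipschitz continuity of all the solution maps. What remains is a single telescoping inequality. As in~\cite{HZY}, the auxiliary step sizes may have arbitrary ratios and both batch sizes may equal one. No result of the papers cited above is assumed.

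\section{Algorithms and Convergence Analysis}

\noindent\textbf{Notations.}
Vectors carry the Euclidean norm and, unless stated otherwise, matrices carry the spectral norm. We write $\Pi$ for Euclidean projection, $\alpha_i(x)$ for the maximizer in~\eqref{eq:problem}, and $\E_t$ for expectation given everything before iteration $t$.

\begin{definition}
A run of length $T$ finds an $\epsilon$-stationary point if $\E\|\nabla F(x_\tau)\|^2\le\epsilon^2$, where $\tau$ is an independent uniform index in $\{0,\dots,T\}$.
\end{definition}

\noindent\textbf{Assumptions.}
We keep the hypotheses of~\cite{HZY}, including $\Delta_F:=F(x_0)-\inf F<\infty$.

\begin{assumption}\label{as:fun}
For every block $i$:
\begin{itemize}
\item $f_i$ is $L_f$-smooth and $\mu_f$-strongly concave in $\alpha_i$, and $\|\nabla_xf_i\|,\|\nabla_yf_i\|\le C_f$;
\item $g_i$ is $L_g$-smooth and $\mu_g$-strongly convex in $y_i$, and sampled Hessians obey $\nabla^2_{yy}g_i(x,y_i;\zeta)\succeq\mu_gI$;
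\item $\nabla^2_{xy}g_i$ is $L_{gxy}$-Lipschitz with norm at most $C_{gxy}$, and $\nabla^2_{yy}g_i$ is $L_{gyy}$-Lipschitz.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:noise}
A batch of size $B$ gives unbiased estimates of $\nabla_xf_i$, $\nabla_\alpha f_i$, $\nabla_yf_i$, $\nabla_yg_i$, $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$, each with mean squared error at most $\sigma^2/B$.
\end{assumption}

Put $\mu=\min\{1,\mu_f,\mu_g\}$ and $\Gamma=C_f/\mu_g$.

\subsection{The Algorithms}\label{sec:alg}

Algorithm~\ref{alg} displays the two methods of~\cite{HZY}, called v1 and v2. At iteration $t$, the set $I_t$ is uniform among the $b$-element subsets of $\{1,\dots,m\}$. The symbol $\hn$ denotes an estimated derivative at $(x_t,\alpha_i^t,y_i^t)$, computed from a fresh batch $\cB_i^t$ for $f_i$ and a fresh batch $\tilde\cB_i^t$ for $g_i$. For the analysis we imagine that batches are drawn for every block. Given the past, $I_t$, $\cB_i^t$ and $\tilde\cB_i^t$ are independent.

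\begin{algorithm}[ht]
\caption{The two algorithms of Hu, Zhong and Yang}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $z_0$, $y_i^0$, $\alpha_i^0\in\cA$, and either $s_i^0\succeq\mu_gI$ (v1) or $\|v_i^0\|\le\Gamma$ (v2)
\FOR{$t=0,\dots,T$}
\FOR{$i\in I_t$ (the other blocks are left unchanged)}
\STATE $y_i^{t+1}=y_i^t-\eta_2\hn_yg_i$, \quad $\alpha_i^{t+1}=\Pi_\cA[\alpha_i^t+\eta_1\hn_\alpha f_i]$
\STATE v1: \ $s_i^{t+1}=(1-\beta_1)s_i^t+\beta_1\hn^2_{yy}g_i$, \quad $\hat v_i=(s_i^t)^{-1}\hn_yf_i$
\STATE v2: \ $v_i^{t+1}=\Pi_{\{\|v\|\le\Gamma\}}[v_i^t-\eta_3(\hn^2_{yy}g_i\,v_i^t-\hn_yf_i)]$, \quad $\hat v_i=v_i^t$
\STATE $\hat h_i=\hn_xf_i-\hn^2_{xy}g_i\,\hat v_i$
\ENDFOR
\STATE $z_{t+1}=(1-\beta_0)z_t+\frac{\beta_0}{b}\sum_{i\in I_t}\hat h_i$
\STATE $x_{t+1}=x_t-\eta_0z_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In v1, let $u_i=s_i$, let $\cU$ be the set of symmetric matrices $s\succeq\mu_gI$, and let $v_i$ abbreviate $s_i^{-1}\nabla_yf_i$. In v2, let $u_i=v_i$ and $\cU=\{v:\|v\|\le\Gamma\}$. In both cases $\|v_i\|\le\Gamma$. Collect all variables except $x$ into four \emph{levels},
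\[
w=(w_1,w_2,w_3,w_4)=(y,\alpha,u,z)\in\cW:=(\R^{d_y})^m\times\cA^m\times\cU^m\times\R^{d_x}.
\]
The first three levels have $m$ blocks $w_{k,i}$ each, and the fourth has one. With derivatives taken at $(x,\alpha_i,y_i)$ and $h_i:=\nabla_xf_i-\nabla^2_{xy}g_i\,v_i$, define the operator $G(x,w)$ by
\begin{equation}\label{eq:G}
\begin{aligned}
G_{1,i}&=\nabla_yg_i, & G_{2,i}&=-\nabla_\alpha f_i,\\
G_{3,i}&=\begin{cases}s_i-\nabla^2_{yy}g_i&\text{(v1)},\\ \nabla^2_{yy}g_i\,v_i-\nabla_yf_i&\text{(v2)},\end{cases}
\qquad & G_4&=z-\frac1m\sum_{i=1}^mh_i.
\end{aligned}
\end{equation}
Let $\widehat G^t$ be the estimate of $G(x_t,w^t)$ that has $\hn$ in place of $\nabla$ on the first three levels, and $\widehat G_4^t=z_t-\frac1b\sum_{i\in I_t}\hat h_i$. Rename the step sizes as $(\gamma_1,\gamma_2,\gamma_3,\gamma_4)=(\eta_2,\eta_1,\beta_1\text{ or }\eta_3,\beta_0)$, all at most $1$. Then lines 2--8 say that every block which moves does so by the rule
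\begin{equation}\label{eq:step}
w_{k,i}^{t+1}=\Pi\big[w_{k,i}^t-\gamma_k\widehat G_{k,i}^t\big],
\end{equation}
where $\Pi$ projects onto the corresponding factor of $\cW$. For $s_i$ the projection does nothing, since $\cU$ is convex and contains the sampled Hessians. The expected step size on level $k$ is
\[
\rho_k=\tfrac bm\gamma_k\quad(k\le3),\qquad\rho_4=\gamma_4.
\]

The target of $w$ is the point $w^*(x)=(y(x),\alpha(x),u(x),z(x))\in\cW$, where $u(x)$ and $z(x)$ are determined by $G_3=0$ and $G_4=0$. At this point $v_i=[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i$ in both versions. Also $G_1=0$ there, and $\alpha_i(x)$ satisfies its first-order optimality condition. Hence every block satisfies
\begin{equation}\label{eq:VI}
\langle G_{k,i}(x,w^*(x)),\,w_{k,i}-w^*_{k,i}(x)\rangle\ge0\qquad\text{for all }w\in\cW.
\end{equation}
Equivalently, $w^*_{k,i}(x)=\Pi[w^*_{k,i}(x)-\gamma_kG_{k,i}(x,w^*(x))]$.

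\subsection{Convergence Analysis}\label{sec:conv}

We state three lemmas and the theorem here, and prove them in Appendix~\ref{app:main}. On the first three levels we average over blocks, so that $\|w_k\|^2=\frac1m\sum_i\|w_{k,i}\|^2$, with the Frobenius norm for $s_i$. For $\lambda\ge1$ put
\[
\langle w,w'\rangle_\lambda=\sum_{k=1}^4\lambda^{2(4-k)}\langle w_k,w_k'\rangle,\qquad\|w\|_\lambda^2=\langle w,w\rangle_\lambda.
\]
A \emph{constant} is a number that depends only on the parameters in Assumption~\ref{as:fun} and on $\sigma$. For v1 it may also depend on $d_y$, through the passage from the spectral to the Frobenius norm. Appendix~\ref{app:dim} removes this dependence from the theorem.

The first lemma is the heart of the proof. It holds because $G_k$ depends on $w$ only through $w_1,\dots,w_k$ and is strongly monotone in $w_k$.

\begin{lemma}\label{lem:mono}
Under Assumption~\ref{as:fun}, there are constants $\lambda,\Lambda\ge1$ such that, for all $x,x'$ and all $w,w'\in\cW$,
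\begin{align*}
\|G(x,w)-G(x',w')\|_\lambda&\le\Lambda\big(\|x-x'\|+\|w-w'\|_\lambda\big),\\
\langle G(x,w)-G(x,w'),\,w-w'\rangle_\lambda&\ge\tfrac\mu2\|w-w'\|_\lambda^2.
\end{align*}
\end{lemma}

All the regularity we need follows from it.

\begin{lemma}\label{lem:target}
Under Assumption~\ref{as:fun}, $\|w^*(x)-w^*(x')\|_\lambda\le K\|x-x'\|$ with $K=2\Lambda/\mu$, and $w_4^*(x)=\nabla F(x)$. In particular, $F$ is $K$-smooth.
\end{lemma}

The last lemma records the size of the noise. Let $\sigma_k^2=\sigma^2/B$ for $k\le3$ and $\sigma_4^2=1/\min\{b,B\}$.

\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{as:fun} and~\ref{as:noise}, $\E_t\widehat G^t=G(x_t,w^t)$, and there is a constant $V$ with $\E_t\|\widehat G_k^t-G_k(x_t,w^t)\|^2\le V\sigma_k^2$ for all $k$.
\end{lemma}

These lemmas give the theorem of~\cite{HZY} for both algorithms at once.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:fun} and~\ref{as:noise} hold. For a small enough constant $c>0$, take
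\[
\gamma_1=\gamma_2=\gamma_3=c\min\{1,B\epsilon^2\},\qquad\gamma_4=c\min\{1,b\epsilon^2,B\epsilon^2\},\qquad\eta_0=c\min_k\rho_k.
\]
Then either version of Algorithm~\ref{alg} finds an $\epsilon$-stationary point, and also achieves $\E\|\nabla F(x_\tau)-z_{\tau+1}\|^2\le\epsilon^2$, with
\[
T=\cO\left(\max\left\{\frac{m}{bB\epsilon^4},\ \frac{1}{\min\{b,B\}\epsilon^4},\ \frac{m}{b\epsilon^2}\right\}\right).
\]
The hidden factor is a constant times $\Delta_F+\|w^0-w^*(x_0)\|_\lambda^2$.
\end{theorem}

\noindent\textbf{Remark.}
Once $\epsilon^2\le1/B$, the third term is at most the first, and the bound is exactly~\eqref{eq:rate}. The third term is also present in the detailed statements \cite[Theorems A.1 and B.1]{HZY}, where the step sizes are capped by constants. The bound on $\|\nabla_xf_i\|$ is used only for the variance of block sampling, so it can be dropped when $b=m$.

\section{Conclusion and Future Work}

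Each algorithm of~\cite{HZY} is a projected stochastic iteration for one strongly monotone variational inequality, whose parameter $x$ is moved along the last coordinate of the iterate. The convergence rate follows directly from this description. We have not tried to match the explicit constants of~\cite{HZY}. Ours are polynomial in the problem parameters and $1/\mu$, but the single scaling factor $\lambda$ is wasteful. It would be interesting to know whether level-dependent weights give a sharp dependence on the condition number.

\appendix

\section{Convergence Analysis of Both Algorithms}\label{app:main}

We prove a detailed form of Theorem~\ref{thm:main} in which the step sizes are free.

\begin{theorem}\label{thm:detail}
Let Assumptions~\ref{as:fun} and~\ref{as:noise} hold, and put $\rho=\min_k\rho_k$ and $\delta_k=\|w_k^0-w_k^*(x_0)\|^2$. There is a constant $C$ such that, if $\max_k\gamma_k\le\mu/(2\Lambda^2)$ and $\eta_0\le\mu\rho/(32K)$, then for every $T$
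\begin{equation}\label{eq:bound}
\E\|\nabla F(x_\tau)\|^2+\E\|\nabla F(x_\tau)-z_{\tau+1}\|^2
\le\frac{C}{T+1}\left(\frac{\Delta_F}{\eta_0}+\sum_{k=1}^4\frac{\delta_k}{\rho_k}\right)+C\sum_{k=1}^4\gamma_k\sigma_k^2.
\end{equation}
\end{theorem}

With the parameters of Theorem~\ref{thm:main}, the second term on the right is at most $\epsilon^2/2$. So is the first, for some $T=\cO(1/(\rho\epsilon^2))$. This is the iteration count claimed there.

\begin{proof}[Proof of Theorem~\ref{thm:detail}]
Let $e(x,w)=w-w^*(x)$ and $e^t=e(x_t,w^t)$, and define
\[
P(e)=\sum_k\frac{\lambda^{2(4-k)}}{2\rho_k}\|e_k\|^2,\qquad
\Phi_t=P(e^t)+\frac{\mu}{32\eta_0}\big(F(x_t)-\inf F\big).
\]
All expectations below are finite by induction on $t$, because $G$ is Lipschitz and the noise has finite variance. An iteration first moves $w$, which changes the error from $e^t$ to $\tilde e=e(x_t,w^{t+1})$, and then moves $x$.

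\emph{Moving $w$.} Put $D=G(x_t,w^t)-G(x_t,w^*(x_t))$ and $\widehat D=\widehat G^t-G(x_t,w^*(x_t))$. A block of level $k$ moves with probability $\rho_k/\gamma_k$, independently of $\widehat D_{k,i}$. If it moves, then $\|\tilde e_{k,i}\|\le\|e^t_{k,i}-\gamma_k\widehat D_{k,i}\|$, by \eqref{eq:step}, the fixed-point form of \eqref{eq:VI}, and nonexpansiveness of $\Pi$. Expanding the square and using Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:square}
\E_t\|\tilde e_k\|^2\le\|e_k^t\|^2-2\rho_k\langle D_k,e_k^t\rangle+\rho_k\gamma_k\big(\|D_k\|^2+V\sigma_k^2\big).
\end{equation}
Add these inequalities with the weights of $P$, which cancel the factors $\rho_k$. With $\nu=\frac12\lambda^6V\sum_k\gamma_k\sigma_k^2$, Lemma~\ref{lem:mono} gives
\begin{equation}\label{eq:frozen}
\E_tP(\tilde e)\le P(e^t)-\langle D,e^t\rangle_\lambda+\frac{\mu}{4\Lambda^2}\|D\|_\lambda^2+\nu
\le P(e^t)-\frac\mu4\|e^t\|_\lambda^2+\nu.
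\end{equation}

\emph{Moving $x$.} Write $a=\|e^{t+1}\|_\lambda$ and $q=\|z_{t+1}\|$. By Lemma~\ref{lem:target}, $\|e^{t+1}-\tilde e\|_\lambda\le K\eta_0q$ and $\nabla F(x_{t+1})=z_{t+1}-e_4^{t+1}$. We linearize $P$ and $F$ at the \emph{new} point. Since $P$ is convex, $F$ is $K$-smooth and $K\eta_0\le1$,
\begin{align*}
P(e^{t+1})-P(\tilde e)&\le\frac a\rho\,\|e^{t+1}-\tilde e\|_\lambda\le\frac{\mu}{32}\,aq,\\
\frac{F(x_{t+1})-F(x_t)}{\eta_0}&\le-\langle\nabla F(x_{t+1}),z_{t+1}\rangle+\frac{K\eta_0}{2}q^2\le aq-\frac{q^2}{2}.
\end{align*}

\emph{Telescoping.} Combine these two bounds with \eqref{eq:frozen}, and use $2aq-q^2/2\le4a^2-q^2/4$:
\[
\E\Phi_{t+1}\le\E\Phi_t-\frac\mu4\E\|e^t\|_\lambda^2+\frac\mu8\E\|e^{t+1}\|_\lambda^2-\frac{\mu}{128}\E\|z_{t+1}\|^2+\nu.
\]
Sum over $t=0,\dots,T$. As $\rho_k,\mu\le1$, we have $\Phi_{T+1}\ge\frac\mu4\|e^{T+1}\|_\lambda^2$, and therefore
\[
\frac\mu8\E\|e^{\tau+1}\|_\lambda^2+\frac{\mu}{128}\E\|z_{\tau+1}\|^2\le\frac{\Phi_0}{T+1}+\nu.
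\]
This implies \eqref{eq:bound}, because $\|\nabla F(x_t)-z_{t+1}\|\le a+K\eta_0q\le a+q$ and hence $\|\nabla F(x_t)\|\le a+2q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mono}}

\begin{proof}
Every derivative in \eqref{eq:G} is Lipschitz. So is $s\mapsto s^{-1}$ on $\cU$, since $s^{-1}-\bar s^{-1}=s^{-1}(\bar s-s)\bar s^{-1}$. The factors that occur in products, namely $\nabla^2_{xy}g_i$, $\nabla^2_{yy}g_i$, $\nabla_yf_i$, $s_i^{-1}$ and $v_i$, are bounded. Thus $G_{1,i}$, $G_{2,i}$, $G_{3,i}$ and $h_i$ are Lipschitz in $(x,y_i,\alpha_i,u_i)$. Averaging over $i$ shows that $G$ is $L$-Lipschitz in the unweighted norm ($\lambda=1$), for a constant $L\ge1$. Take $\lambda=3L/\mu$. The first claim then holds with $\Lambda=\lambda^3L$.

By \eqref{eq:G} and Assumption~\ref{as:fun}, $G_k$ does not depend on the levels after $k$ and is $\mu$-strongly monotone in $w_k$. Changing first level $k$ and then the earlier levels gives
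\[
\langle G_k(x,w)-G_k(x,w'),w_k-w_k'\rangle\ge\mu\|w_k-w_k'\|^2-L\|w_k-w_k'\|\sum_{j<k}\|w_j-w_j'\|.
\]
Multiply by $\lambda^{2(4-k)}$ and sum over $k$. With $a_k=\lambda^{4-k}\|w_k-w_k'\|$, the result is
\[
\langle G(x,w)-G(x,w'),w-w'\rangle_\lambda\ge\mu\sum_ka_k^2-\frac L\lambda\sum_{j<k}a_ja_k\ge\Big(\mu-\frac{3L}{2\lambda}\Big)\sum_ka_k^2=\frac\mu2\|w-w'\|_\lambda^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:target}}

\begin{proof}
Let $w=w^*(x)$ and $w'=w^*(x')$. Adding \eqref{eq:VI} at $x$ and at $x'$ gives $\langle G(x,w)-G(x',w'),w-w'\rangle_\lambda\le0$. By Lemma~\ref{lem:mono},
\[
\tfrac\mu2\|w-w'\|_\lambda^2\le\langle G(x',w')-G(x,w'),w-w'\rangle_\lambda\le\Lambda\|x-x'\|\,\|w-w'\|_\lambda,
\]
which is the Lipschitz bound.

The identity $w_4^*=\nabla F$ is the usual hypergradient formula, and we recall Danskin's argument for it. By the implicit function theorem, $\phi_i(x,\alpha)=f_i(x,\alpha,y_i(x))$ has the jointly continuous $x$-gradient $\nabla_xf_i-\nabla^2_{xy}g_i[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i$. The increment of $\max_\alpha\phi_i(\cdot,\alpha)$ from $x$ to $x'$ lies between those of $\phi_i(\cdot,\alpha_i(x))$ and $\phi_i(\cdot,\alpha_i(x'))$. Since $\alpha_i(\cdot)$ is continuous, both equal $\langle\nabla_x\phi_i(x,\alpha_i(x)),x'-x\rangle+o(\|x'-x\|)$. Averaging over $i$ gives $\nabla F(x)=w_4^*(x)$.
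\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

\begin{proof}
For $k\le3$ the claims follow from Assumption~\ref{as:noise}, using $\|\cdot\|_{\mathrm F}^2\le d_y\|\cdot\|^2$ in v1 and $\|v_i\|\le\Gamma$ in v2. For $k=4$, write
\[
\hat h_i-h_i=(\hn_xf_i-\nabla_xf_i)-(\hn^2_{xy}g_i-\nabla^2_{xy}g_i)v_i-\hn^2_{xy}g_i\,(\hat v_i-v_i).
\]
Here $\hat v_i-v_i$ has mean zero and second moment at most $\sigma^2/(\mu_g^2B)$. It is independent of $\hn^2_{xy}g_i$, whose second moment is at most $(C_{gxy}+\sigma)^2$. So each of the three terms has mean zero and second moment $\cO(1/B)$. Now
\[
G_4(x_t,w^t)-\widehat G_4^t=\frac1b\sum_{i\in I_t}(\hat h_i-h_i)+\Big(\frac1b\sum_{i\in I_t}h_i-\frac1m\sum_{i=1}^mh_i\Big).
\]
Both parts have mean zero. The first has second moment $\cO(1/B)$ by Jensen's inequality. The second is the error of a sample mean drawn without replacement, so its second moment is at most $\max_i\|h_i\|^2/b\le(C_f+C_{gxy}\Gamma)^2/b$.
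\end{proof}

\section{Dimension-free Constants for Version v1}\label{app:dim}

The proof of Theorem~\ref{thm:main} is complete. Its constants do not involve $d_y$ for v2, nor for v1 if $\sigma$ and $L_{gyy}$ are given in the Frobenius norm. This supplement shows that spectral-norm bounds suffice for v1 as well.

\begin{proposition}
For v1 there are constants $c,C>0$, independent of $d_y$, such that \eqref{eq:bound} holds whenever $\max_k\gamma_k\le c$ and $\eta_0\le c\rho$, with $\delta_3$ measured in the spectral norm.
\end{proposition}

\begin{proof}
All matrix norms are now spectral, and $C$ denotes constants independent of $d_y$. After \eqref{eq:frozen}, the proof of Theorem~\ref{thm:detail} used only that $e(x,w)$ is Lipschitz in $x$ and has last level $z-\nabla F(x)$. We may therefore use any other error $e$ with these two properties for which the outer inequality of \eqref{eq:frozen} holds. We choose one that tests $s_i$ on a single vector.

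Lemma~\ref{lem:target} for v2, applied to one block at a time, shows that $y_i(x)$, $\alpha_i(x)$, $v_i(x)$ and $\nabla F(x)$ are $C$-Lipschitz. Hence so is $s_i(x)=\nabla^2_{yy}g_i(x,y_i(x))$. With $M=L_g+\sigma$, put
\[
\psi_i=\max\{\|s_i\|-M,0\},\qquad n_i=\max\{\|s_i\|,M+1\},\qquad r_i=(s_i-s_i(x))v_i(x)/n_i.
\]
Then $\|r_i\|\le2\Gamma$, the vector $r_i$ is $C$-Lipschitz in $x$ uniformly in $s_i$, and $\psi_i+\|r_i\|\le C\|s_i-s_i(x)\|$. Since $n_i\le M+1+\psi_i$,
\begin{equation}\label{eq:test}
\|s_i^{-1}\nabla_yf_i(x,\alpha_i(x),y_i(x))-v_i(x)\|=n_i\|s_i^{-1}r_i\|\le C(\|r_i\|+\psi_i).
\end{equation}
Take the five-level error $e=(y-y(x),\,\alpha-\alpha(x),\,\psi,\,r,\,z-\nabla F(x))$. Renumber the levels accordingly, and give both $\psi$ and $r$ the parameters $\gamma_k,\rho_k,\sigma_k$ of $s$. We claim that, for small enough $c$,
\begin{equation}\label{eq:level}
\E_t\|\tilde e_k\|^2\le(1-\mu\rho_k)\|e_k^t\|^2+C\rho_k\Big(\sum_{j<k}\|e_j^t\|^2+\gamma_k\sigma_k^2\Big),\qquad k=1,\dots,5.
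\end{equation}
Summing with weights $\lambda^{2(5-k)}/(2\rho_k)$, where $\lambda^2=\max\{1,8C/\mu\}$, then gives the outer inequality of \eqref{eq:frozen} with $\nu=\cO(\sum_k\gamma_k\sigma_k^2)$, and the proposition follows.

On the levels of $y$, $\alpha$ and $z$ we have
\[
\langle D_k,e_k^t\rangle\ge\mu\|e_k^t\|^2-C\|e_k^t\|\sum_{j<k}\|e_j^t\|,\qquad\|D_k\|\le C\sum_{j\le k}\|e_j^t\|,
\]
as in the proof of Lemma~\ref{lem:mono}, with \eqref{eq:test} used for $z$. On these levels \eqref{eq:square} holds with $V$ independent of $d_y$, and Young's inequality turns it into \eqref{eq:level}.

For $\psi$ and $r$ it suffices to treat a block that moves, with $\beta:=\beta_1\le1/2$ in place of $\rho_k$. Drop the index $i$, keep $x=x_t$ fixed, and mark new values by $+$. Then $s^+=(1-\beta)s+\beta(\nabla^2_{yy}g+N)$, where $\E_tN=0$ and $\E_t\|N\|^2\le\sigma^2/B$. The triangle inequality and $\E_t\|N\|\le\sigma$ give $\|s^+\|-M\le(1-\beta)\psi+\beta(\|N\|-\E_t\|N\|)$. Hence
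\[
\E_t(\psi^+)^2\le(1-\beta)\psi^2+\beta^2\sigma^2/B,
\]
which is the claim for $\psi$. Next, the vector $\bar r:=(n^+/n)\,r^+$ equals $(1-\beta)r+\beta(\nabla^2_{yy}g-s(x)+N)v(x)/n$. Separating the noise and using convexity of the squared norm gives
\[
\E_t\|\bar r\|^2\le(1-\beta)\|r\|^2+C\beta\big(\|y-y(x)\|^2+\beta\sigma^2/B\big).
\]
If $\psi\le1$, then $n^+\ge n$. In all cases $n^+\ge(1-\beta)n$, because $s^+\succeq(1-\beta)s\succeq0$. Thus $(n/n^+)^2\le1+6\beta\min\{1,\psi^2\}$. Together with $\|r\|\le2\Gamma$, this yields
\[
\E_t\|r^+\|^2\le(1-\beta)\|r\|^2+C\beta\big(\psi^2+\|y-y(x)\|^2+\beta\sigma^2/B\big),
\]
which is the claim for $r$.
\end{proof}

\end{document}
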